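\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\wmin}{w_{\mathsf{min}}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
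\allowdisplaybreaks

\title{Clustering Mixtures of Discrete Distributions:\\ Every Classifier Can Be Trained Without Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mitra's algorithm \cite{mitra} clusters a mixture of Bernoulli product distributions by estimating labels for part of the data and training a nearest-center rule on them. We ask how much the lack of true labels costs when this rule is replaced by an arbitrary learning algorithm. Statistically, it costs nothing to first order. If a learner reaches a small error $e^{-L}$ from $m$ labeled samples, with $L\le\log^2m$, then a black-box reduction reaches error $e^{-(1-\epsilon)L}$ from $(1+\epsilon)m$ unlabeled samples. This holds instance by instance, for any fixed number of clusters, any dimension $n$ and all centers in $[0,1/2]^n$. The reduction takes exponential time. As a consequence, exact clustering has the same sharp threshold as supervised classification with error $1/m$. We compute this threshold for random centers with an arbitrary column distribution, and in particular for bipartite stochastic block models with tiny clusters.
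\end{abstract}

\section{Introduction}

A basic model for binary data gives each of $m$ objects a hidden class and, given the class, $n$ independent binary features. Two tasks are attached to this model. In classification, the classes of the $m$ objects are revealed and we must predict the class of a new object. In clustering, no class is revealed and we must group the objects themselves.

The bipartite stochastic block model (B-SBM) is a well-studied example. The objects are the left vertices of a random bipartite graph, and the features are their edges to the right vertices. The difficult cases have many more right vertices than left ones, with few edges at each right vertex or few right vertices that carry any signal. The class means then cannot be estimated accurately, even from labeled data, although classification may still be possible.

Mitra's algorithm \cite{mitra} treats clustering as classification. It labels half of the data spectrally, trains the nearest-center rule on these labels, and applies the rule to the other half. Seif and Chen \cite{seif} show that it clusters exactly under conditions on the spectral norm of the noise, the column sums and the separation. Such conditions pay both for the choice of classifier and for the missing labels. This suggests isolating the second cost:
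\begin{quote}
\emph{Put an arbitrary supervised learner in place of the nearest-center rule. Can its accuracy always be matched with no labels?}
\end{quote}
The usual strategy of finding rough labels and refining them does not apply, because an arbitrary learner need not tolerate even one wrong label. We show that the answer is nevertheless yes, up to factors $1\pm\epsilon$ in the sample size and the error exponent. The only assumption on the centers is that their entries are at most $1/2$, as in the B-SBM of \cite{seif}. The classifier that we produce compares each pair of classes by a halfspace, just as the nearest-center rule does.

\subsection{Related Work}

Agreement between supervised and unsupervised limits has been proved model by model. The closest result is due to Ndaoud \cite{ndaoud}. Following a comparison by Giraud and Verzelen \cite{gv}, he showed that the two minimax error exponents coincide for a symmetric mixture of two spherical Gaussians in any dimension. Oracle bounds are also attained in the stochastic block model \cite{as}, and in bipartite models whose two sides can both be recovered \cite{za}. For very unbalanced bipartite models, the exact recovery conditions of \cite{nst,bt} are optimal up to constant factors. Phase diagrams for rare Gaussian features appear in \cite{jin,jkw}. Each of these works analyzes a specific rule on a specific parameter class. Our theorem covers every learner and every parameter class of Bernoulli mixtures with means at most $1/2$, and it keeps the constant in the exponent. We know of no earlier reduction of this kind. Unlike several of these works, we do not obtain an efficient algorithm.

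Several ingredients are borrowed. Trying all labelings and then selecting a hypothesis is used for density estimation in \cite{abm}; that argument needs the components to be learnable in total variation, which they are not here. Using conditional independence in place of labels goes back to co-training \cite{bm}. Our search direction is Owen's diagonal integral \cite{owen}, also known as the integrated gradient \cite{sty}. We feed it to a Frank--Wolfe iteration \cite{fw}, in the manner of gradient boosting \cite{friedman}. Multicalibration, a relative of boosting, is applied to tests between i.i.d.\ products in \cite{mpv}. Lemma \ref{lem:plug} is an elementary inequality of reverse hypercontractive type; compare \cite{mos}.

\section{Setup}

\textbf{Notation:} the number of clusters $k\ge2$, the weights and $\epsilon\in(0,1)$ are fixed. Implied constants and $o(1)$ terms may depend on them. In Theorems \ref{thm:general} and \ref{thm:exact} and in the lemmas, they never depend on $n$ or on the centers. We write $D_{\bmu}$ for the product distribution on $\{0,1\}^n$ with mean $\bmu$.

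\paragraph{(a) General mixtures of discrete distributions:}
The centers are $\bmu_1,\dots,\bmu_k\in[0,1/2]^n$, and the weights are $w_1,\dots,w_k\ge\wmin>0$. The rows of the data matrix $\bA$ are independent. Each row has label $r$ with probability $w_r$, and is then drawn from $D_{\bmu_r}$. A procedure that sees only $\bA$ clusters \emph{exactly} if it returns the partition of the rows by label.

The error of a classifier $h:\{0,1\}^n\to[k]$ is
\[
\err(h)=\max_r D_{\bmu_r}(h\ne r),
\]
and $\err^*(h)$ is the minimum of this quantity over all permutations of the output of $h$. An \emph{$m$-learner} $\Hc$ is any map, possibly randomized, from $m$ labeled rows to a classifier. The random variable $\err(\Hc)$ is the error of its output on $m$ correctly labeled rows.

\paragraph{(b) Special case --- B-SBM:}
There are right clusters $V_1,\dots,V_k\subseteq[n]$ and probabilities $q<p\le1/2$. The entry $\mu_{r,j}$ equals $p$ for $j\in V_r$ and $q$ otherwise.

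\paragraph{(c) The exponent of a linear rule:}
Let $\psi_{\bmu}(\bal)=\sum_j\log(1-\mu_j+\mu_je^{\alpha_j})$. The \emph{$\bal$-tilt} of $D_{\bmu}$ is the product distribution $D_{\bmu}(\bx)e^{\ip{\bal}{\bx}-\psi_{\bmu}(\bal)}$. For $t\in(0,1)$ and $\bc\in\mathbb{R}^n$, define
\[
J_{\bmu,\bnu}(t,\bc)=-t\,\psi_{\bmu}\Big(-\frac{\bc}{t}\Big)-(1-t)\,\psi_{\bnu}\Big(\frac{\bc}{1-t}\Big).
\]
There is a threshold $b\in\mathbb{R}$ with
\begin{equation}\label{eq:b}
\frac bt+\psi_{\bmu}\Big(-\frac{\bc}{t}\Big)=-\frac b{1-t}+\psi_{\bnu}\Big(\frac{\bc}{1-t}\Big)=-J_{\bmu,\bnu}(t,\bc).
\end{equation}
By the Chernoff bound, the halfspace $\ip{\bc}{\bx}>b$ tells $D_{\bmu}$ from $D_{\bnu}$ with both errors at most $e^{-J_{\bmu,\bnu}(t,\bc)}$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
J_{\bmu,\bnu}(t,\bc)\le\sum_jd_t(\mu_j,\nu_j),\qquad d_t(x,y):=-\log\big(x^ty^{1-t}+(1-x)^t(1-y)^{1-t}\big).
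\end{equation}
For $x,y\le1/2$, the function $t\mapsto d_t(x,y)$ is concave on $(0,1)$ with values in $[0,\log2]$.

\section{The algorithm}

The algorithm is given an $m$-learner $\Hc$, a target exponent $L$, and the numbers $k,\wmin,\epsilon$. It trains $\Hc$ under every labeling of part of the data, and must then recognize a good classifier among exponentially many. To make this possible, it first replaces each classifier by linear rules with bounded coefficients, whose error can be certified from unlabeled rows.

Put $\gamma=\epsilon/10$. For $0<\kappa\le1/2$, let $B_\kappa=2\log(2/\kappa)$. The map $\clip_\kappa$ truncates each entry of a vector to $[-B_\kappa,B_\kappa]$ and then multiplies it by $1-\kappa$.

\underline{Linearization:} This procedure receives a function $f:\{0,1\}^n\to\{0,1\}$ and rows from two distributions $D_{\bmu}$ and $D_{\bnu}$. Let $F(\bm y)=\E_{\bx\sim D_{\bm y}}f(\bx)$ be the multilinear extension of $f$. For $\hat\bmu,\hat\bnu\in[0,1]^n$, set
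\begin{equation}\label{eq:v}
\bv(\hat\bmu,\hat\bnu)=\int_0^1\nabla F\big(u\hat\bmu+(1-u)\hat\bnu\big)\,du.
\end{equation}
The parameters are
\[
\eta=L^{-2},\quad \kappa=L^{-3},\quad B=B_\kappa,\quad H=\lceil Le^{B/\gamma}\rceil,\quad R=\lceil\sqrt m\rceil.
\]
A \emph{simulated $\bal$-tilt} is one row built from $H+1$ rows by rejection sampling. Independently in each column $j$, scan the first $H$ entries and accept an entry $x$ with probability $e^{\alpha_jx}/\max(1,e^{\alpha_j})$. Output the first accepted entry, or the entry of the last row if none is accepted. Algorithm \ref{alg:lin} gives the procedure.

\begin{algorithm}[ht]
\caption{Linearization}\label{alg:lin}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $f$, rows from $D_{\bmu}$, rows from $D_{\bnu}$
\STATE Start with the list $\{(1/2,\bm0)\}$
\FOR{each of $R$ rounds}
\STATE Take $400(H+1)$ fresh rows from each distribution
\FOR{each $(t,\bc)$ in the current list}
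\STATE Let $\hat\bmu$ be the average of $400$ simulated $(-\bc/t)$-tilts of $D_{\bmu}$, let $\hat\bnu$ be the average of $400$ simulated $\bc/(1-t)$-tilts of $D_{\bnu}$, and put $\bv=\bv(\hat\bmu,\hat\bnu)$
\STATE Put five children in the next list: $(t,\bc)$, $\big(t,(1-\frac{\gamma}{2B})\bc\big)$, and
\[
\Big((1-\eta)t+\eta t^*,\ \clip_\kappa\big((1-\eta)\bc+\eta\bc^*\big)\Big)
\]
for $(t^*,\bc^*)\in\{(1-\gamma,\bm0),\ (\gamma,\bm0),\ (1/2,2L\bv)\}$
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} the pairs $(t,\clip_\gamma(\bc))$, for $(t,\bc)$ in the last list
\end{algorithmic}
\end{algorithm}

\underline{Validation:} This procedure receives a list $\Lc$ of pairs $(t,\bc)$ and $M$ unlabeled rows. It uses the constants
\[
G=B_\gamma/\gamma,\qquad T=\lceil2e^{3G}/\gamma\rceil,\qquad \tau=\tfrac12(2k)^{-T}.
\]
A \emph{candidate} consists of a pair $(t_{rs},\bc_{rs})\in\Lc$ and a number $b_{rs}$ for each $r<s$. We put $(t_{sr},\bc_{sr},b_{sr})=(1-t_{rs},-\bc_{rs},-b_{rs})$. The classifier of the candidate outputs $r$ if $\ip{\bc_{rs}}{\bx}>b_{rs}$ for all $s\ne r$. At most one $r$ qualifies, and the output is $1$ if none does.

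A set of $T$ rows with average $\hat\bmu$ \emph{supports} $r$ if
\begin{equation}\label{eq:support}
\frac{b_{rs}}{t_{rs}}+\psi_{\hat\bmu}\Big(-\frac{\bc_{rs}}{t_{rs}}\Big)\le-(1-5\gamma)L\qquad\text{for all }s\ne r.
\end{equation}
The candidate is \emph{accepted} if, for each $r$, there is a set $W_r$ of at least $\wmin M/2$ rows such that at least a fraction $1-\tau$ of the $T$-subsets of $W_r$ support $r$. The procedure returns the classifier of an accepted candidate, or a constant if there is none. Acceptance depends on the thresholds through finitely many comparisons, so the search is finite.

Algorithm \ref{alg:all} combines the two procedures.

\begin{algorithm}[ht]
\caption{The overall algorithm: Training without labels}\label{alg:all}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an $m$-learner $\Hc$, and $\lfloor(1+\epsilon)m\rfloor$ unlabeled rows
\STATE Split the rows into $\bA_1$ ($m$ rows), $\bA_2$ ($\lceil m^{3/4}\rceil$ rows) and $\bA_3$ (the rest); set $\Lc=\emptyset$
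\FOR{each labeling of $\bA_1$ and $\bA_2$ that uses every label at least $m^{2/3}$ times in $\bA_2$}
\STATE Run $\Hc$ on $\bA_1$ with these labels to obtain $h$
\STATE For each $r<s$, run Linearization with $f=\bm1\{h=r\}$ and the rows of $\bA_2$ labeled $r$ and $s$, and add its output to $\Lc$
\ENDFOR
\STATE \textbf{Output:} the classifier $\hat h$ returned by Validation on $\Lc$ and $\bA_3$
\end{algorithmic}
\end{algorithm}

\section{Main results}

\subsection{The general case}

\begin{thm}[General case]\label{thm:general}
There is $L_0=L_0(k,\wmin,\epsilon)$ with the following property. Let $L_0\le L\le\log^2m$. For every $n$, every $m$-learner $\Hc$ and all centers in $[0,1/2]^n$, the output of Algorithm \ref{alg:all} satisfies
\[
\P\big(\err^*(\hat h)\le e^{-(1-\epsilon)L}\big)\ \ge\ \P\big(\err(\Hc)\le e^{-L}\big)-e^{-m^{1/3}}.
\]
\end{thm}

\begin{remark}
Some bound on the means is necessary. With equal weights, the centers $(0,\frac12),(1,\frac12)$ and the centers $(\frac12,0),(\frac12,1)$ both give the uniform distribution on $\{0,1\}^2$. A learner quickly reaches zero error in both cases, while unlabeled rows cannot tell the cases apart.
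\end{remark}

\begin{remark}
The algorithm calls $\Hc$ exponentially many times. We do not expect an efficient reduction in this generality. For sparse Gaussian mixtures, there is evidence that clustering is computationally hard in regimes where classification is easy \cite{lwb}.
\end{remark}

The theorem rests on one guarantee for each procedure. Both assume $L_0\le L\le\log^2m$ with $L_0$ large, which also makes $m$ large.

\begin{lem}[Linearization]\label{lem:lin}
Algorithm \ref{alg:lin} reads at most $m^{2/3}$ rows from each distribution and returns at most $5^R$ pairs, all in $[\gamma,1-\gamma]\times[-B_\gamma,B_\gamma]^n$. Suppose that $\bmu,\bnu\in[0,1/2]^n$, $D_{\bmu}(f=0)\le e^{-L}$ and $D_{\bnu}(f=1)\le e^{-L}$. Then, with probability at least $1-e^{-R/8}$, one of the pairs satisfies $J_{\bmu,\bnu}(t,\bc)\ge(1-4\gamma)L$.
\end{lem}

\begin{lem}[Validation]\label{lem:val}
Let $M\ge\epsilon m/2$, and let $\Lc$ be a fixed list of at most $k^{2m}$ pairs in $[\gamma,1-\gamma]\times[-B_\gamma,B_\gamma]^n$. Suppose that for each $r<s$ it contains a pair with $J_{\bmu_r,\bmu_s}(t,\bc)\ge(1-4\gamma)L$. Then, with probability $1-e^{-\Omega(m)}$, some candidate is accepted, and for every accepted candidate, with classifier $\hat h$, there is a permutation $g$ of $[k]$ such that for all $r\ne s$,
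\begin{equation}\label{eq:val}
D_{\bmu_{g(r)}}(\hat h\ne r)\le e^{-(1-\epsilon)L},\qquad
J_{\bmu_{g(r)},\bmu_{g(s)}}\big(t_{rs},(1-\gamma)\bc_{rs}\big)\ge(1-\epsilon)L.
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The true labeling is among those tried, except with probability $e^{-\Omega(m^{3/4})}$. Suppose that it yields $h$ with $\err(h)\le e^{-L}$. Then $\bm1\{h=r\}$ meets the hypothesis of Lemma \ref{lem:lin} for $\bmu_r,\bmu_s$, and $\bA_2$ is independent of $h$. The list $\Lc$ is independent of $\bA_3$, and its size is at most $k^{m+\lceil m^{3/4}\rceil+2}5^R\le k^{2m}$. So Lemma \ref{lem:val} applies, and both bounds in \eqref{eq:val} hold. The exceptional probabilities sum to at most $e^{-m^{1/3}}$.
\end{proof}

For exact clustering, there is a reduction in each direction.

\begin{thm}[Exact clustering]\label{thm:exact}
Let $m\to\infty$.

(a) For every $\lfloor(1-\epsilon)m\rfloor$-learner $\Hc$, there is a procedure $\Ac$ for clustering $m$ rows such that, for all centers,
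\[
\P(\Ac\text{ is not exact})\le\lceil5/\epsilon\rceil\,\P\big(\err(\Hc)>m^{-1-\epsilon}\big)+o(1).
\]

(b) For every procedure $\Ac$ for clustering $m$ rows, there is a $\lfloor(1+\epsilon)m\rfloor$-learner $\Hc$ such that, for all centers,
\[
\P\big(\err(\Hc)\le m^{-1+\epsilon}\big)\ge\P(\Ac\text{ is exact})-o(1).
\]
\end{thm}

Neither reduction depends on the centers. Hence the two problems have the same threshold in the minimax sense over any class of centers, and on average under any prior.

The threshold is explicit when the columns are independent. Suppose that the vectors $(\mu_{1,j},\dots,\mu_{k,j})$, $j\in[n]$, are i.i.d.\ from a distribution $\pi$ on $[0,1/2]^k$, and that $\pi$ and the weights are known. Draw $\bth\sim\pi$ and then independent counts $N_r\sim\Bin(\lfloor w_rM\rfloor,\theta_r)$. Define
\[
\bar\bth=\E[\bth\mid N_1,\dots,N_k],\qquad I(M)=n\,\min_{r\ne s}\ \sup_{0<t<1}\ \E\,d_t(\bar\theta_r,\bar\theta_s).
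\]

\begin{thm}[Random centers]\label{thm:random}
Let $n$ and $\pi$ depend arbitrarily on $m\to\infty$, subject to $\log n=o(m)$.

(a) If $I((1-\epsilon)m)\ge(1+\epsilon)\log m$, some procedure clusters $m$ rows exactly with probability $1-o(1)$.

(b) If $I((1+\epsilon)m)\le(1-\epsilon)\log m$, every procedure does so with probability $o(1)$.
\end{thm}

\subsection{Implications for B-SBM}

Since $\pi$ may vary with $m$, Theorem \ref{thm:random} covers tiny right clusters, the setting of Neumann \cite{neumann}.

\begin{cor}[Special case: tiny clusters]\label{cor:tiny}
Fix $\alpha>0$, $\beta\in(0,1)$ and $a_p>a_q>0$. Let $w_r=1/k$ and
\[
m=\lfloor n^\alpha\rfloor,\qquad p=\frac{a_pk\log n}{m},\qquad q=\frac{a_qk\log n}{m}.
\]
Let each right vertex independently join at most one right cluster, choosing each $V_r$ with probability $\rho=n^{\beta-1}$. Put
\[
\Lambda(u)=a_p^ua_q^{1-u}-ua_p-(1-u)a_q,\qquad\Gamma=\min_{1\le u\le2}\big\{1-u(1-\beta)+\Lambda(u)\big\}.
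\]
The best probability of exact clustering tends to $1$ if $\Gamma>\alpha$, and to $0$ if $\Gamma<\alpha$.
\end{cor}

Scaling $(a_p,a_q)$ by a common factor moves $\Gamma$ from $2\beta-1$ to $\beta$. So for $\alpha<\beta<(1+\alpha)/2$ there is a sharp threshold at $mp\asymp\log n$. The sufficient condition of \cite[Corollary 1]{seif} for Mitra's algorithm requires $mp$ to be at least of order $n^{1-\beta}$ here.

\begin{proof}
Fix $\xi>0$ and let $M_0=\lfloor\xi m/k\rfloor$. Let $y_r$ be $\rho/(1-k\rho)$ times the likelihood ratio of $\Bin(M_0,p)$ to $\Bin(M_0,q)$ at $N_r$, and let $Y=1+\sum_ry_r$. Write $\E_0$ for the expectation when the $N_r$ are i.i.d.\ $\Bin(M_0,q)$. Relative to this law the counts have density $(1-k\rho)Y$, and $\bar\theta_r=q+(p-q)y_r/Y$. We have $d_t\le2d_{1/2}$ by concavity, and $d_{1/2}(x,x')\asymp(x-x')^2/p$ on $[q,p]^2$. Therefore
\[
I(\xi m)\asymp np\,\E_0\big[(y_1-y_2)^2/Y\big].
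\]
Let $Q=\E_0\min(y_1,y_1^2)$. The last expectation is at most $2Q$. By Markov's inequality, $\sum_{r\ge2}y_r\le4k\rho$ with probability at least $1/2$, independently of $y_1$. Restricting to this event and to $y_1\ge8k\rho$ shows that the expectation is at least $(Q-64k^2\rho^2)/24$.

For each real $u$, the binomial moment generating function gives $\E_0y_1^u=n^{\phi(u)+o(1)}$, where $\phi(u)=\xi\Lambda(u)-u(1-\beta)$. Let $u_*$ minimize $\phi$ on $[1,2]$. Then $Q\le\E_0y_1^{u_*}$. Under the law reweighted by $y_1^{u_*}$, the Chernoff bound shows that $\log y_1/\log n\to\phi'(u_*)$ in probability. This limit can be positive only if $u_*=1$, and negative only if $u_*=2$. In every case $\min(y_1,y_1^2)=y_1^{u_*}n^{o(1)}$ with reweighted probability $1-o(1)$, so $Q=n^{\phi(u_*)+o(1)}$.

Since $\Lambda(1)=0$ and $\Lambda>0$ on $(1,2]$, we have $\phi(u_*)>-2(1-\beta)$, and thus $\rho^2=o(Q)$. Hence $I(\xi m)=n^{1-\alpha+\phi(u_*)+o(1)}$. The exponent is continuous in $\xi$ and equals $\Gamma-\alpha$ at $\xi=1$. Apply Theorem \ref{thm:random} with a small $\epsilon$.
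\end{proof}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:lin} (Linearization)}

The size and range of the output are clear from the construction. The number of rows read is $400(H+1)R=\sqrt m\,L^{O(1)}\le m^{2/3}$. Write $J=J_{\bmu,\bnu}$. In this proof, $o(1)$ refers to $L\to\infty$.

\medskip
\underline{Step 1: a weak linear rule from a few rows.}
Let $\tilde\bmu,\tilde\bnu\in[0,1]^n$ be arbitrary. Let $\hat\bmu$ and $\hat\bnu$ be independent averages of $N\ge4$ independent rows from $D_{\tilde\bmu}$ and $D_{\tilde\bnu}$, and define $\bv$ by \eqref{eq:v}. Clearly $\|\bv\|_\infty\le1$. We claim that
\begin{gather}
\E\sum_jv_j^2\tilde\mu_j(1-\tilde\mu_j)\le1,\qquad\E\sum_jv_j^2\tilde\nu_j(1-\tilde\nu_j)\le1,\label{eq:vnorm}\\
\big\|\ip{\bv}{\tilde\bmu-\tilde\bnu}-\big(F(\tilde\bmu)-F(\tilde\bnu)\big)\big\|_{L^2}\le3/\sqrt N.\label{eq:vcorr}
\end{gather}
Note that neither bound involves $n$.

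Fix $u\in(0,1)$, and let $p_j=u\tilde\mu_j+(1-u)\tilde\nu_j$. By concavity,
\[
s_j^2:=p_j(1-p_j)\ge u\tilde\mu_j(1-\tilde\mu_j)+(1-u)\tilde\nu_j(1-\tilde\nu_j).
\]
A column with $s_j=0$ is the same constant under both distributions and can be discarded. Put
\[
y_j=\frac{u\hat\mu_j+(1-u)\hat\nu_j-p_j}{s_j},\qquad\xi_j=\frac{\hat\mu_j-\tilde\mu_j}{s_j}.
\]
The pairs $(y_j,\xi_j)$ are independent and centered, with $\E y_j^2\le1/N$ and $\E\xi_j^2\le1/(uN)$.

Expand $f(\bx)=\sum_Sf_S\prod_{j\in S}(x_j-p_j)/s_j$ in the orthonormal basis of $L^2(D_{\bm p})$. Then $\sum_{S\ne\emptyset}f_S^2\le1/4$. At the point $u\hat\bmu+(1-u)\hat\bnu$ we have $s_j\partial_jF=\sum_{S\ni j}f_Sy^{S\setminus j}$, where $y^S=\prod_{i\in S}y_i$. Therefore
\[
\E\sum_j\tilde\mu_j(1-\tilde\mu_j)(\partial_jF)^2\le\frac1u\sum_{S\neq\emptyset}|S|N^{1-|S|}f_S^2\le\frac1{4u}.
\]
Since $\int_0^1(4u)^{-1/2}du=1$, Minkowski's inequality gives the first bound in \eqref{eq:vnorm}. The second is symmetric.

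At the same point,
\[
\ip{\nabla F}{\hat\bmu-\tilde\bmu}=\sum_{S\ne\emptyset}f_S\sum_{j\in S}\xi_jy^{S\setminus j}.
\]
The inner sum depends only on the columns in $S$, and it has mean zero in each of them given the others. So the inner sums are orthogonal. Each has $L^2$ norm at most $|S|N^{-(|S|-1)/2}(uN)^{-1/2}\le(uN)^{-1/2}$. Integrating over $u$ gives $\|\ip{\bv}{\hat\bmu-\tilde\bmu}\|_{L^2}\le N^{-1/2}$. Expanding $f$ in $L^2(D_{\tilde\bmu})$ gives $\|F(\hat\bmu)-F(\tilde\bmu)\|_{L^2}\le\frac12N^{-1/2}$. The same two bounds hold for $\hat\bnu$. Finally, $\ip{\bv}{\hat\bmu-\hat\bnu}=F(\hat\bmu)-F(\hat\bnu)$ by \eqref{eq:v}, and \eqref{eq:vcorr} follows from the triangle inequality.

\medskip
\underline{Step 2: clipping.}
We show that for every $\kappa\in(0,1/2]$,
\begin{equation}\label{eq:clip}
J(t,\clip_\kappa(\bc))\ge(1-\kappa)J(t,\bc).
\end{equation}
Column $j$ contributes to $J$ the two terms
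\[
-t\log\big(1-\mu_j+\mu_je^{-c_j/t}\big)\qquad\text{and}\qquad-(1-t)\log\big(1-\nu_j+\nu_je^{c_j/(1-t)}\big).
\]
We check the inequality for each term. Both are concave in $c_j$ and vanish at $0$, which settles the case $|c_j|\le B_\kappa$. Let $c_j>B_\kappa$. The second term is nonincreasing, so truncation only helps it. The first term is at most $-t\log(1-\mu_j)$ before clipping. After clipping it is at least
\[
-t\log(1-\mu_j+\mu_j\kappa/2)\ge-t\log(1-\mu_j)-t\kappa\mu_j\ge-(1-\kappa)t\log(1-\mu_j),
\]
where we used $\mu_j\le1/2$. The case $c_j<-B_\kappa$ is symmetric.

\medskip
\underline{Step 3: progress in one round.}
Every pair in the list has $t\in[\gamma,1-\gamma]$ and $\|\bc\|_\infty\le B$. Fix such a pair with $0\le J(t,\bc)<(1-3\gamma)L$. We claim that, with probability at least $1/2$ over the randomness of the round, one of its children has exponent at least $J(t,\bc)+\gamma/(2L)$.

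Let $D_{\bmu'}$ be the $(-\bc/t)$-tilt of $D_{\bmu}$, and let $D_{\bnu'}$ be the $\bc/(1-t)$-tilt of $D_{\bnu}$. Define
\[
K_1=\KL(D_{\bmu'}\|D_{\bmu}),\quad K_2=\KL(D_{\bnu'}\|D_{\bnu}),\quad\|\bm z\|_*^2=\sum_jz_j^2\big(\mu_j'(1-\mu_j')+\nu_j'(1-\nu_j')\big).
\]
We use repeatedly that shifting the log-odds of a Bernoulli variable by $\lambda$ changes its variance by a factor of at most $e^{|\lambda|}$.

Suppose first that $\|\bc\|_*^2\ge L^{3/2}$. The function $u\mapsto J(t,u\bc)$ is concave and nonnegative at $0$ and $1$, hence nonnegative on $[0,1]$. On $[1-\gamma/B,1]$ its second derivative is at most $-\|\bc\|_*^2/e$. At the midpoint of this interval its value is thus at least $\gamma^2L^{3/2}/(8eB^2)\ge L$, since $B=O(\log L)$. The second child proves the claim.

From now on, $\|\bc\|_*^2<L^{3/2}$. Direct computation gives, at $(t,\bc)$,
\[
J=tK_1+(1-t)K_2+\ip{\bc}{\bmu'-\bnu'},\qquad\partial_tJ=K_1-K_2,\qquad\nabla_{\bc}J=\bmu'-\bnu'.
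\]
So the tangent plane of $J$ takes the value $t^*K_1+(1-t^*)K_2+\ip{\bc^*}{\bmu'-\bnu'}$ at $(t^*,\bc^*)$. Suppose that one of the three choices of $(t^*,\bc^*)$ satisfies
\begin{equation}\label{eq:target}
t^*K_1+(1-t^*)K_2+\ip{\bc^*}{\bmu'-\bnu'}\ge(1-2\gamma)L,\qquad\|\bc^*\|_*\le10L.
\end{equation}
Let $(t_u,\bc_u)=(1-u)(t,\bc)+u(t^*,\bc^*)$ for $0\le u\le\eta$. The derivative of $J(t_u,\bc_u)$ at $u=0$ is at least $\gamma L$. The second derivative of $t_u\psi_{\bmu}(-\bc_u/t_u)$ is
\[
t_u^{-3}\,\var\ip{t\bc^*-t^*\bc}{\bx},
\]
where $\bx$ follows the $(-\bc_u/t_u)$-tilt of $D_{\bmu}$. Since $\|\bc_u/t_u-\bc/t\|_\infty\le\eta(2L+B)/\gamma^2\le1$, this is at most $e\gamma^{-3}(\|\bc^*\|_*+\|\bc\|_*)^2=O(L^2)$. The term with $\bnu$ is handled in the same way. Hence
\[
J(t_\eta,\bc_\eta)\ge J(t,\bc)+\gamma/L-O(L^{-2}).
\]
By \eqref{eq:clip}, clipping reduces this lower bound by $O(L^{-2})$, and the child has the claimed gain.

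It remains to find a choice that satisfies \eqref{eq:target}. If $K_1\ge(1-\gamma)L$, take $(1-\gamma,\bm0)$. If $K_2\ge(1-\gamma)L$, take $(\gamma,\bm0)$. So assume that $K_1,K_2<(1-\gamma)L$. We show that $f$ then separates the two tilted distributions, so that Step 1 supplies a direction.

Under $D_{\bmu'}$, the log-likelihood ratio $\log(D_{\bmu'}/D_{\bmu})$ has mean $K_1$ and variance at most $L^{3/2}/\gamma^2$. By Chebyshev's inequality, it exceeds $(1-\gamma/2)L$ with probability $o(1)$. Thus
\[
D_{\bmu'}(f=0)\le e^{(1-\gamma/2)L}D_{\bmu}(f=0)+o(1)=o(1),
\]
and likewise $D_{\bnu'}(f=1)=o(1)$.

A simulated tilt of $D_{\bmu}$ has law $D_{\tilde\bmu}$, where $\tilde\mu_j=(1-\omega_j)\mu_j'+\omega_j\mu_j$. Here $\omega_j\le(1-e^{-B/\gamma})^H\le e^{-L}$ is the probability that no entry is accepted. The derivative of a Bernoulli mean with respect to its log-odds is its variance, so
\begin{equation}\label{eq:sim}
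|\tilde\mu_j-\mu_j'|\le e^{-L}e^{B/\gamma}\gamma^{-1}|c_j|\,\mu_j'(1-\mu_j')\le L^{-2}|c_j|\,\mu_j'(1-\mu_j').
\end{equation}
The same holds for $\tilde\bnu$. This has three consequences.
\begin{itemize}
\item We have $\chi^2(D_{\tilde\bmu}\|D_{\bmu'})\le\exp(L^{-4}\|\bc\|_*^2)-1=o(1)$, and likewise for $\tilde\bnu$. So $F(\tilde\bmu)-F(\tilde\bnu)=1-o(1)$.
\item The variances of the simulated and exact tilts agree up to a factor $1+o(1)$ in every column. So \eqref{eq:vnorm} gives $\E\|\bv\|_*^2\le2+o(1)$.
\item By Cauchy--Schwarz, $|\ip{\bv}{\tilde\bmu-\bmu'}|+|\ip{\bv}{\tilde\bnu-\bnu'}|\le L^{-2}\|\bc\|_*\|\bv\|_*=o(\|\bv\|_*)$.
\end{itemize}
By Markov's inequality, $\|\bv\|_*>5$ has probability at most $1/10$. By \eqref{eq:vcorr} with $N=400$, the deviation there exceeds $0.3$ with probability at most $1/4$. Outside these two events, $\ip{\bv}{\bmu'-\bnu'}\ge0.7-o(1)\ge1/2$, and $(1/2,2L\bv)$ satisfies \eqref{eq:target}. This proves the claim.

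\medskip
\underline{Step 4: the final list.}
Start from $(1/2,\bm0)$, where $J=0$, and follow in each round the child with the largest $J$. The exponent never decreases, because each pair is its own child. While it is below $(1-3\gamma)L$, it gains $\gamma/(2L)$ with conditional probability at least $1/2$ in each round. At most $\lceil2L^2/\gamma\rceil\le R/4$ such gains are needed. By comparison with $\Bin(R,1/2)$, the level $(1-3\gamma)L$ is reached except with probability $e^{-R/8}$. By \eqref{eq:clip}, the last clipping leaves at least $(1-4\gamma)L$. \qed

\subsection{Proof of Lemma \ref{lem:val} (Validation)}

We first show that a Chernoff bound computed from a noisy center is rarely much too optimistic, in any dimension.

\begin{lem}[Noisy centers]\label{lem:plug}
Let $\hat\bmu\in[0,1]^n$ have independent entries with mean $\bmu$, and let $\var(\hat\mu_j)\le\mu_j(1-\mu_j)/T+\delta_j$, where $\delta_j\ge0$. If $\|\bal\|_\infty\le G$, then
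\[
\P\Big(\psi_{\hat\bmu}(\bal)\le\frac{\psi_{\bmu}((1-\gamma)\bal)}{1-\gamma}-\gamma L\Big)\le\exp\Big(-\gamma L+e^{3G}\sum_j\delta_j\Big).
\]
\end{lem}

\begin{proof}
Let $\bx\sim D_{\bmu}$ and $Z_j=1-\mu_j+\mu_je^{\alpha_j}$. Put $\lambda_j=(e^{\alpha_j}-1)/Z_j$, so that $|\lambda_j|\le e^G$. The variables
\[
Y_j=\frac{e^{\alpha_jx_j}}{Z_j}=1+\lambda_j(x_j-\mu_j),\qquad\hat Y_j=1+\lambda_j(\hat\mu_j-\mu_j)
\]
have mean $1$ and lie in $[e^{-G},e^G]$. The identity $1/y=2-y+(y-1)^2/y$ and Taylor's theorem for $y^{1-\gamma}$ give
\[
\E\hat Y_j^{-1}\le1+e^G\lambda_j^2\var(\hat\mu_j),\qquad\E Y_j^{1-\gamma}\le1-\tfrac12\gamma(1-\gamma)e^{-2G}\lambda_j^2\mu_j(1-\mu_j).
\]
Since $T\ge2e^{3G}/\gamma$, we obtain $\E\hat Y_j^{-1}\cdot(\E Y_j^{1-\gamma})^{1/(1-\gamma)}\le\exp(e^{3G}\delta_j)$. The product of the left-hand sides over $j$ is $\E\exp\big(\psi_{\bmu}((1-\gamma)\bal)/(1-\gamma)-\psi_{\hat\bmu}(\bal)\big)$. Apply Markov's inequality.
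\end{proof}

We also need a bound for U-statistics. Suppose that a set of $T$ i.i.d.\ rows has some property with probability at most $\omega\in(0,1]$. Let $U$ be the fraction of the $T$-subsets of $M'$ such rows that have it. Then
\begin{equation}\label{eq:U}
\P(U\ge x)\le(2\omega^x)^{\ell},\qquad\ell=\lfloor M'/T\rfloor.
\end{equation}
Indeed, following Hoeffding \cite{hoeffding}, $\ell U$ is the average over all orderings of the rows of the number of $\ell$ consecutive disjoint blocks that have the property. Jensen's inequality gives $\E\,\omega^{-\ell U}\le2^\ell$, and \eqref{eq:U} follows.

Now condition on the labels of the $M$ rows. With probability $1-e^{-\Omega(m)}$, each cluster has at least $\wmin M/2$ rows, and we assume this.

\medskip
\underline{Step 1: some candidate is accepted.}
Take the pairs given by the hypothesis, with the thresholds \eqref{eq:b}, and let $W_r$ be the true cluster $r$. If $\hat\bmu$ is the average of $T$ of its rows, then $\E e^{\psi_{\hat\bmu}(\bal)}=e^{\psi_{\bmu_r}(\bal)}$ for every $\bal$. By Markov's inequality, \eqref{eq:support} fails with probability at most $ke^{-\gamma L}$. By \eqref{eq:U} with $x=\tau$, the candidate is accepted with probability $1-e^{-\Omega(m)}$.

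\medskip
\underline{Step 2: every accepted candidate is accurate.}
Call a $T$-subset of cluster $i$, with average $\hat\bmu$, \emph{misleading} for $\bal$ if
\[
\psi_{\hat\bmu}(\bal)\le\frac{\psi_{\bmu_i}((1-\gamma)\bal)}{1-\gamma}-\gamma L.
\]
Let $\bal$ range over the vectors $-\bc/t$ and $\bc/(1-t)$ with $(t,\bc)\in\Lc$. By Lemma \ref{lem:plug} with $\delta_j=0$, a given subset is misleading for a given $\bal$ with probability at most $e^{-\gamma L}$. Put $\tau'=\tau(\wmin/4)^T$. By \eqref{eq:U}, the misleading fraction is below $\tau'$ for every cluster and every $\bal$, except with probability
\[
2k\cdot k^{2m}\big(2e^{-\gamma\tau'L}\big)^{\lfloor\wmin M/(2T)\rfloor}\le e^{-m}.
\]
The last inequality holds for large $L_0$, because $M\ge\epsilon m/2$ and $T,\tau'$ do not depend on $L$.

On this event, consider an accepted candidate and a label $r$. Some cluster $g(r)$ contains at least a fraction $1/k$ of $W_r$. It therefore contains at least a fraction $(2k)^{-T}=2\tau$ of the $T$-subsets of $W_r$. So at least $\tau\binom{|W_r|}{T}\ge\tau'\binom MT$ subsets of cluster $g(r)$ support $r$. For each $s\ne r$, one of them is not misleading for $-\bc_{rs}/t_{rs}$. Together with \eqref{eq:support}, this gives
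\begin{equation}\label{eq:cert}
\frac{(1-\gamma)b_{rs}}{t_{rs}}+\psi_{\bmu_{g(r)}}\Big(-\frac{(1-\gamma)\bc_{rs}}{t_{rs}}\Big)\le-(1-\gamma)(1-6\gamma)L\le-(1-7\gamma)L.
\end{equation}
The Chernoff bound and a union bound over $s$ give
\[
D_{\bmu_{g(r)}}(\hat h\ne r)\le ke^{-(1-7\gamma)L}\le e^{-(1-\epsilon)L}<1/2.
\]
In particular, $g$ is injective, and hence a permutation. Finally, multiply \eqref{eq:cert} by $t_{rs}$ and add the corresponding inequality for $(s,r)$. The thresholds cancel, which gives the second bound in \eqref{eq:val}. \qed

\subsection{Proof of Theorem \ref{thm:exact} (Exact clustering)}

\underline{Part (a):}
We exchange training and test data as in Mitra's algorithm, but with more blocks. Split the rows into $K=\lceil5/\epsilon\rceil$ nearly equal blocks. For each $i<K$, hold out blocks $i$ and $i+1$. At least $(1-\epsilon/2)m$ rows remain, which is enough to run Algorithm \ref{alg:all} with $\Hc$, accuracy $\epsilon/3$ and $L=(1+\epsilon)\log m$. Use its output to label the two held-out blocks.

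By Theorem \ref{thm:general}, each run has $\err^*\le m^{-1-\epsilon/3}$, except with probability $\P(\err(\Hc)>m^{-1-\epsilon})+o(1)$. Such a run partitions its two blocks correctly with probability $1-o(1)$. Consecutive runs share a block, which contains all $k$ labels with probability $1-o(1)$. Matching their labels on that block gives the exact clustering.

\medskip
\underline{Part (b):}
Let $\ell=\lceil\log m\rceil$ and $M=\lfloor m/\ell^5\rfloor$. Call the first $m-M$ labeled rows, together with the random seed of $\Ac$, the \emph{base}. Let $\varphi$ be the probability that $\Ac$ is exact given the base. With probability at least $\P(\Ac\text{ is exact})-o(1)$, the base contains all labels and $\varphi\ge1/\ell$. Fix such a base.

Given a row $\bx$, append $M-1$ fresh labeled rows to the base, insert $\bx$ at a uniform position among the last $M$, and run $\Ac$. Let $\varphi(\bx,r)$ be the probability that it returns the partition given by the known labels and the label $r$ for $\bx$. For a random row $\bx$ with label $z$,
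\[
\E\big(\varphi(\bx,z)-\varphi\big)^2\le\frac1{4M},\qquad\E\sum_{s\ne z}\varphi(\bx,s)\le\frac1M.
\]
For the first bound, take the conditional expectation of the success indicator given each of the last $M$ labeled rows. After centering, these are orthogonal projections onto orthogonal subspaces, so their variances sum to at most $1/4$. Now average over the position and use Jensen's inequality. For the second bound, the $M$ events that the output is the true partition with only row $i$ moved to another cluster are disjoint.

It follows that $\varphi(\bx,z)\ge2/(3\ell)$ and $\max_{s\ne z}\varphi(\bx,s)\le1/(3\ell)$, except with probability $O(\ell^2/M)$. The learner estimates $\varphi(\bx,\cdot)$ from $\ell^4$ independent batches of $M-1$ labeled rows, and outputs a maximizer. It uses $m+o(m)$ rows in total. For each $(\bx,z)$ with the above gap, Hoeffding's inequality bounds the probability of a wrong output by $ke^{-\ell^2/18}$. Hence $\E[\err(\Hc)\mid\text{base}]=O(\ell^7/m)$, and Markov's inequality completes the proof. \qed

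\subsection{Proof of Theorem \ref{thm:random} (Random centers)}

Let $\Dc$ be a labeled sample with $\lfloor w_rM\rfloor$ rows from each cluster $r$. Take $M=(1-\epsilon)m$ in part (a) and $M=(1+\epsilon)m$ in part (b). Given $\Dc$, the columns of the centers remain independent. Put
\[
\bar\bmu_r=\E[\bmu_r\mid\Dc],\qquad S_{rs}(t)=\sum_jd_t(\bar\mu_{r,j},\bar\mu_{s,j}).
\]
Then $I(M)=\min_{r\ne s}\sup_t\E S_{rs}(t)$. The summands are i.i.d.\ in $[0,\log2]$, so $\var\,S_{rs}(t)\le\E S_{rs}(t)$.

\medskip
\underline{Part (a):}
With probability $1-o(1)$, a learner can extract $\Dc$ from $\lfloor(1-\epsilon/3)m\rfloor$ labeled rows. Let it output $h(\bx)=\arg\max_rD_{\bar\bmu_r}(\bx)$. By independence of the columns, $\E[D_{\bmu_r}\mid\Dc]=D_{\bar\bmu_r}$. The Chernoff bound then gives, for any $t_{rs}\in(0,1)$,
\[
\E[\err(h)\mid\Dc]\le\sum_{r\ne s}e^{-S_{rs}(t_{rs})}.
\]
Choose each $t_{rs}$ to nearly maximize $\E S_{rs}$. By Chebyshev's inequality, all $S_{rs}(t_{rs})$ are at least $(1+\epsilon/2)\log m$ with probability $1-o(1)$. So $\err(h)\le m^{-1-\epsilon/3}$ with probability $1-o(1)$. Apply Theorem \ref{thm:exact}(a) with $\epsilon/3$, and average over the centers.

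\medskip
\underline{Part (b):}
Suppose that some procedure is exact with probability at least $\delta>0$ along a subsequence. Let $\epsilon'=\epsilon/10$ and $L=(1-\epsilon')\log m$, and define $\gamma,G,T$ from $\epsilon'$. Fix the pair $r\ne s$ that attains the minimum in $I(M)$.

Apply Theorem \ref{thm:exact}(b) and then Algorithm \ref{alg:all}, both with $\epsilon'$. By the proof of Theorem \ref{thm:general} and \eqref{eq:val}, we obtain at most $k^2$ pairs in $[\gamma,1-\gamma]\times[-B_\gamma,B_\gamma]^n$ such that, with probability at least $\delta-o(1)$, one of them satisfies
\begin{equation}\label{eq:good}
J_{\bmu_r,\bmu_s}(t,\bc)\ge(1-\epsilon')L.
\end{equation}
This uses at most $(1+\epsilon/2)m$ rows. Up to an event of probability $o(1)$, we can supply them by drawing labels and taking unused rows from $\Dc$. The pairs are then functions of $\Dc$ and of independent randomness.

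We next pass from the true centers to the posterior means. Let $\hat\mu_{r,j}$ be the empirical mean in $\Dc$, and let $\delta_j=\P(|\mu_{r,j}-\hat\mu_{r,j}|>1/(4T)\mid\Dc)$. Hoeffding's inequality gives $\E\sum_j\delta_j\le2ne^{-\Omega(m)}=o(1)$. If $\theta,\theta'$ are independent draws from the posterior of $\mu_{r,j}$, then
\[
\var(\mu_{r,j}\mid\Dc)=\tfrac12\E(\theta-\theta')^2\le\frac{\E(\theta+\theta')}{4T}+\delta_j\le\frac{\bar\mu_{r,j}(1-\bar\mu_{r,j})}T+\delta_j.
\]
So Lemma \ref{lem:plug} applies conditionally on $\Dc$, with $\bmu_r$ as a noisy version of $\bar\bmu_r$, and likewise for $s$. With probability $1-o(1)$, all our pairs therefore satisfy
\[
J_{\bmu_r,\bmu_s}(t,\bc)\le\frac{J_{\bar\bmu_r,\bar\bmu_s}(t,(1-\gamma)\bc)}{1-\gamma}+\gamma L\le\frac{S_{rs}(t)}{1-\gamma}+\gamma L,
\]
where the second inequality is \eqref{eq:holder}. Together with \eqref{eq:good}, this gives $S_{rs}(t)\ge(1-3\epsilon')\log m$ for some $t\in[\gamma,1-\gamma]$, with probability at least $\delta-o(1)$.

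Round $t$ down to a multiple $t'$ of $\gamma^2$. Since $S_{rs}$ is concave and nonnegative,
\[
S_{rs}(t')\ge(1-\gamma)S_{rs}(t)\ge(1-4\epsilon')\log m.
\]
But at each of the finitely many grid points, $S_{rs}$ has mean and variance at most $(1-10\epsilon')\log m$. By Chebyshev's inequality, this event has probability $o(1)$, a contradiction. \qed

\begin{thebibliography}{99}

\bibitem{as} E.~Abbe and C.~Sandon. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. In \emph{FOCS}, 2015.

\bibitem{abm} H.~Ashtiani, S.~Ben-David, and A.~Mehrabian. Sample-efficient learning of mixtures. In \emph{AAAI}, 2018.

\bibitem{bm} A.~Blum and T.~Mitchell. Combining labeled and unlabeled data with co-training. In \emph{COLT}, 1998.

\bibitem{bt} G.~Braun and H.~Tyagi. Minimax optimal clustering of bipartite graphs with a generalized power method. arXiv:2205.12104.

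\bibitem{fw} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 1956.

\bibitem{friedman} J.~H.~Friedman. Greedy function approximation: A gradient boosting machine. \emph{Annals of Statistics}, 2001.

\bibitem{gv} C.~Giraud and N.~Verzelen. Partial recovery bounds for clustering with the relaxed $K$-means. \emph{Mathematical Statistics and Learning}, 2018.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 1963.

\bibitem{jin} J.~Jin. Impossibility of successful classification when useful features are rare and weak. \emph{Proceedings of the National Academy of Sciences}, 2009.

\bibitem{jkw} J.~Jin, Z.~T.~Ke, and W.~Wang. Phase transitions for high dimensional clustering and related problems. arXiv:1502.06952.

\bibitem{lwb} M.~L\"offler, A.~S.~Wein, and A.~S.~Bandeira. Computationally efficient sparse clustering. \emph{Information and Inference}, 2022.

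\bibitem{mpv} C.~Marcussen, A.~Putterman, and S.~Vadhan. Characterizing the distinguishability of product distributions through multicalibration. In \emph{CCC}, 2025.

\bibitem{mitra} P.~Mitra. \emph{Clustering Algorithms for Random and Pseudo-random Structures}. PhD thesis, Yale University, 2008. See also: A simple algorithm for clustering discrete distributions, arXiv:2604.23512.

\bibitem{mos} E.~Mossel, K.~Oleszkiewicz, and A.~Sen. On reverse hypercontractivity. \emph{Geometric and Functional Analysis}, 2013.

\bibitem{ndaoud} M.~Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. \emph{Annals of Statistics}, 2022. arXiv:1812.08078.

\bibitem{nst} M.~Ndaoud, S.~Sigalla, and A.~B.~Tsybakov. Improved clustering algorithms for the bipartite stochastic block model. arXiv:1911.07987.

\bibitem{neumann} S.~Neumann. Bipartite stochastic block models with tiny clusters. In \emph{NeurIPS}, 2018.

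\bibitem{owen} G.~Owen. Multilinear extensions of games. \emph{Management Science}, 1972.

\bibitem{seif} M.~Seif and Y.~Chen. Clustering mixtures of discrete distributions: A note on Mitra's algorithm. arXiv preprint, May 2024.

\bibitem{sty} M.~Sundararajan, A.~Taly, and Q.~Yan. Axiomatic attribution for deep networks. In \emph{ICML}, 2017.

\bibitem{za} Z.~Zhou and A.~A.~Amini. Optimal bipartite network clustering. arXiv:1803.06031.

\end{thebibliography}

\end{document}
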